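# Sharp Limits on Efficiency and Double Robustness with Finitely Many Regressions per Event in Continuous-Time Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential regression estimators in continuous time can be indexed by the number of events, so that one regression is fitted per event. Under right-censoring, the efficient influence function also contains a martingale term, which involves a regression for every time horizon. We determine what is lost when only finitely many regressions are available.

We treat regressions as black boxes with non-random pseudo-outcomes and accuracy $\varepsilon$. Propensities are known and bounded below, and censoring is independent and continuous, with survival probability at least $\eta$ between consecutive events. The results are minimax over all such laws, and the estimator may use the sample in any way.

Suppose that the censoring law is known and that $\varepsilon\to0$ more slowly than $n^{-1/2}$. With $m$ prespecified subject-specific horizons, the best ratio of $n$ times the mean squared error to the efficiency bound is exactly $\eta^{-1/m}$. With horizons common to all subjects it is exactly $1/\eta$. With $m$ arbitrary, adaptively chosen regressions per event, it exceeds one by a term of order $\{\log(1/\eta)/m\}^2$, for a fixed number of events, $\eta\le1/2$ and $m\ge\log(1/\eta)$.

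If the censoring hazard is known only up to relative error $\delta\le1/2$, and $\varepsilon\le1/m$, the minimax error has order $n^{-1/2}+\min(\varepsilon,\delta/m)$. In this model, no fixed number of regressions gives uniform efficiency or double robustness.

**Keywords** continuous-time causal inference · right-censoring · iterative conditional expectations · minimax lower bounds

## 1 Introduction

In health registries, treatments and covariates change at subject-specific times. Rytgaard et al. (2022) developed efficient estimation of interventional risks from such data by regressing backwards through calendar time. Ohlendorff et al. (n.d.) regress backwards through the number of events instead, and handle censoring by inverse probability weighting. Their ICE-IPCW estimator needs one regression per event.

The saving does not extend to their efficient influence function. Its censoring martingale term involves the outcome regression at every intermediate horizon. Their Algorithm 2 drops this term, and their Algorithm 3 approximates it on a grid of $m$ horizons. They leave non-conservative inference and doubly robust estimation under censoring open.

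We ask how far these algorithms can be improved while keeping finitely many regressions per event. Some improvement is possible. Horizons should be spaced equally in each subject's cumulative censoring hazard, and this placement is exactly minimax among prespecified ones. Adaptive placement improves the excess variance from order $1/m$ to order $1/m^2$, and no other non-random choice of pseudo-outcomes improves that order. Finally, a relative error $\delta$ in the censoring hazard can be attenuated to order $\delta/m$, but the error remains of first order.

Our estimators belong to the augmented weighting class of Robins & Rotnitzky (1992), in the pseudo-outcome form of Rubin & van der Laan (2007). Restricted augmentation terms were studied by Bang & Tsiatis (2000) and Tsiatis (2006). Blanche et al. (2023) compare weighting outcomes with weighting residuals, and the latter corresponds to our case $m=1$. These works construct or compare particular estimators, whereas our lower bounds apply to every estimator with the given inputs.

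The closest lower bounds are those of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024). There the analyst receives black-box estimates of all nuisance functions, and the optimal error is of second order. Here the analyst chooses which finitely many regressions to receive, much as with the statistical queries of Kearns (1998). Our proofs hide a random pattern among many covariate values, following Robins & Ritov (1997). Jia et al. (2024) use a related aggregation argument in reinforcement learning. We also use a vertex argument from the theory of widths (Pinkus (1985)) and the adaptive partitions of Birman & Solomjak (1967).

Section 2 gives the setting. Section 3 defines the estimators and the information available to them. Section 4 treats efficiency and Section 5 double robustness. Section 6 discusses the scope of the results.

## 2 Setting and Notation

We observe $n$ independent subjects up to a horizon $\tau$. Each has baseline variables $L(0),A(0)$ and at most $K$ events, at times $T_{(1)}<T_{(2)}<\cdots$, with $T_{(0)}=0$. An event is a treatment visit, a covariate update, the outcome $y$ or a competing event $d$. The last two are terminal, and a $K$th event is always terminal. Covariates take values in a finite set $\mathcal L$ of unrestricted size. The target $\Psi(P)$ is the risk of $y$ by time $\tau$ when treatment is given at baseline and at every visit.

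For $k=0,\dots,K-1$, *gap $k$* runs from $T_{(k)}$ to $T_{(k+1)}\wedge\tau$. Let $I_k=1$ if the subject enters this gap before $\tau$, uncensored, free of terminal events, and treated at every decision so far. Let $H_k$ collect the times, types and covariates through event $k$. Let $\xi_k$ give the time, type and covariate value of the next event in the uncensored process, or record that none occurs by $\tau$. We write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments given $H_k$ and $I_k=1$.

For fixed $\kappa\in(0,1]$ and $\eta\in(0,1)$, we assume:

1. The propensity $\pi_k$ of treatment at event $k$, given the observed past, is at least $\kappa$. At covariate updates we set $\pi_k=1$.
2. Given $H_k$ and $I_k=1$, the censoring time is independent of $\xi_k$ and has a continuous survival function $S^c_k(\cdot\mid H_k)$.
3. $S^c_k(\tau\mid H_k)\ge\eta$.

As in Theorem 2 of Ohlendorff et al. (n.d.), $\eta$ bounds the censoring within a single gap. We put $\lambda=\log(1/\eta)$. Constants in $O(\cdot)$ depend only on $K,\kappa,\eta$.

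Given $[0,1]$-valued functions $q=(q_0,\dots,q_{K-1})$, define the pseudo-outcome $Z^q_k$. It equals $1$ if $\xi_k$ is an outcome event by $\tau$, equals $q_{k+1}(H_{k+1})$ if $\xi_k$ is a non-terminal event before $\tau$, and is $0$ otherwise. The iterative representation of Ohlendorff et al. (n.d., Theorems 1 and 2) reads
$$Z_k=Z_k^Q,\qquad Q_k(H_k)=\mathbb E_kZ_k,\qquad \Psi(P)=\mathbb E\,Q_0(H_0).$$

Within gap $k$ we measure time on the *censoring clock* $x=1/S^c_k(t\mid H_k)$. Without censoring, the gap ends at
$$X_k=1/S^c_k(T_{(k+1)}\wedge\tau\mid H_k)\in[1,1/\eta].$$
By condition 2, censoring can be represented by an independent variable $X_k^c$ with $P(X^c_k>x)=1/x$ for $x\ge1$. We observe $\xi_k$ if $X_k^c>X_k$, and $X_k^c$ otherwise. The cumulative weight on entry to gap $k$ is
$$\omega_k=I_k\prod_{j\le k}\pi_j^{-1}\prod_{j<k}X_j .$$

## 3 Augmented estimators and regression budgets

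Let $b_k(x)=b_k(x,H_k)$ take values in $[0,1]$. Define
$$Z_k^{q,b}=\mathbb 1\{X_k^c>X_k\}X_kZ^q_k+\mathbb 1\{X_k^c\le X_k\}X_k^c\,b_k(X_k^c)-\int_1^{X_k\wedge X_k^c}b_k(x)\,dx,$$
$$U(q,b)=q_0(H_0)+\sum_{k=0}^{K-1}\omega_k\{Z_k^{q,b}-q_k(H_k)\}.\tag{3.1}$$
The following is the standard variance calculation for augmented weighting, written on the censoring clock.

**Lemma 1:** We have $\mathbb E\,U(q,b)=\Psi(P)$ and
$$\operatorname{Var}U(Q,b)=\operatorname{Var}Q_0+\sum_k\mathbb E[\omega_k^2v_k(b)],$$
where
$$v_k(b)=\operatorname{Var}_kZ_k+\int_1^\infty\mathbb E_k\big[(Z_k-b_k(x))^2\mathbb 1\{X_k>x\}\big]dx .$$
Replacing $Q$ by $q$ changes the variance by $O(\max_k\|q_k-Q_k\|_\infty)$.

*Proof:* See Section A.1. □

For $x>0$, let
$$\alpha_k(x)=\mathbb E_k[Z_k\mathbb 1\{X_k>x\}],\quad \beta_k(x)=\mathbb E_k[(1-Z_k)\mathbb 1\{X_k>x\}],\quad B_k=\frac{\alpha_k}{\alpha_k+\beta_k},$$
with $0/0=0$. For $z\in[0,1]$,
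$$\mathbb E_k[(Z_k-z)^2\mathbb 1\{X_k>x\}]=\alpha_k(x)(1-z)^2+\beta_k(x)z^2-\mathbb E_k[Z_k(1-Z_k)\mathbb 1\{X_k>x\}].\tag{3.2}$$
Let $D_k(x)$ be the minimum of (3.2), attained at $z=B_k(x)$. The function $D_k$ is nonincreasing and equals $\operatorname{Var}_kZ_k$ for $x<1$. Hence
$$v_k:=v_k(B)=\int_0^\infty D_k\,dx,\qquad v_k(b)-v_k=\int_1^\infty(\alpha_k+\beta_k)(B_k-b_k)^2dx.\tag{3.3}$$

The variable $U(Q,B)-\Psi$ is the efficient influence function of Ohlendorff et al. (n.d., Theorem 3). Indeed, in their notation $\alpha_k$ is $\bar Q^g_{k,\tau}(\tau)-\bar Q^g_{k,\tau}(u)$, and $\alpha_k+\beta_k$ is the survival function of the next event. The efficiency bound is therefore
$$\sigma^2(P)=\operatorname{Var}Q_0+\sum_k\mathbb E[\omega_k^2v_k].$$
Their Algorithm 2 corresponds to $b=0$.

We now specify what an estimator may use. A *regression at event $k$* takes a pseudo-outcome $f(H_k,\xi_k)\in[-1,1]$. It returns a function of $H_k$ that lies within $\varepsilon$ of $\mathbb E_kf$, almost surely on $\{I_k=1\}$. Any such output is called *admissible*.

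An **$m$-regression procedure** is given $\mathcal L$, the propensities and the censoring law. It runs at most $m$ regressions at each event. Each pseudo-outcome is chosen by a non-random rule from these inputs and the earlier outputs. The procedure then receives the sample and reports an arbitrary function of everything it has seen. It may fit further models to the sample, but these come with no guarantee of accuracy.

An **$m$-horizon procedure** is a special case with $2m-1$ regressions per event. Before seeing any output, it fixes horizons $u_1,\dots,u_{m-1}$, and $\tau$ counts as the $m$th. The horizons may depend on $n$, $k$, $H_k$ and the given inputs. It regresses $Z_k^q$ to obtain $q_k$. At each $u_j$ it also regresses the products of $Z^q_k$ and $1-Z^q_k$ with $\mathbb 1\{T_{(k+1)}\wedge\tau>u_j\}$. For $m=1$, these are the inputs of Algorithm 2 of Ohlendorff et al. (n.d.).

## 4 Efficiency

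Fix accuracies $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. The **loss** of a sequence of procedures is the infimum of all $R$ such that
$$\limsup_{n\to\infty}\ \sup\big\{n\,\mathbb E_P(\hat\Psi_n-\Psi(P))^2-R\,\sigma^2(P)\big\}\le0.\tag{4.1}$$
The supremum is over all laws of Section 2 and all admissible outputs. A loss of one means uniform efficiency.

The choice $b=0$ has infinite loss. Suppose that everyone is treated and that the first event is $y$ at clock time $1/\eta$. Then $\sigma^2(P)=0$, while $\operatorname{Var}U(Q,0)=1/\eta-1$. The following estimator removes this defect.

**Algorithm 1 (Horizons on the censoring clock):**

*Input:* The sample, the propensities, the censoring law and $m$.

*Output:* An estimator $\hat\Psi_n$ of $\Psi(P)$.

1. Set $x_j=\eta^{-j/m}$ for $j=0,\dots,m$. Clip all regression outputs to $[0,1]$.
2. For $k=K-1,\dots,0$:

   a. Regress $Z_k^q$ to obtain $q_k$, and set $b_k=q_k$ on $[x_0,x_1)$.

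   b. For $j=1,\dots,m-1$, regress $Z_k^q\mathbb 1\{X_k>x_j\}$ and $(1-Z_k^q)\mathbb 1\{X_k>x_j\}$ to obtain $\hat\alpha_j$ and $\hat\beta_j$. Set $b_k=\hat\alpha_j/(\hat\alpha_j+\hat\beta_j)$ on $[x_j,x_{j+1})$.
3. Return the sample mean of $U(q,b)$.

This is an $m$-horizon procedure, where $u_j$ is the last time up to $\tau$ at which the clock is at most $x_j$. All its integrals are finite sums. For $m=1$, the summands in (3.1) are the weighted residuals $\omega_k\mathbb 1\{X_k^c>X_k\}X_k(Z_k^q-q_k)$.

**Theorem 1 (Prespecified horizons):** For all $K\ge1$, $m\ge1$ and $\eta\in(0,1)$:

1. The smallest loss among $m$-horizon procedures is exactly $\eta^{-1/m}$. Algorithm 1 attains it.
2. If the horizons may not depend on $H_k$, the smallest loss is exactly $1/\eta$.
3. Suppose the procedure also receives the whole conditional survival curve of the next event, to accuracy $\varepsilon_n$. The losses in parts 1 and 2 are then still at least $(1+\eta^{-1/m})/2$ and $(1+1/\eta)/2$, respectively.

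*Proof:* See Section B.1. □

The loss does not depend on $K$. For $\eta=1/2$, one, four and eight subject-specific horizons give losses of about $2$, $1.19$ and $1.09$. The worst case in parts 1 and 2 is approached with rare outcomes, whereas part 3 uses risks near $1/2$. Part 3 covers the inputs of Algorithm 3 of Ohlendorff et al. (n.d.), whose grid is common to all subjects.

### 4.1 Arbitrary regressions

One might hope to do better with other pseudo-outcomes, such as moments of the event time, or by letting each regression depend on the previous ones. The next theorem gives the order of the possible gain.

**Theorem 2 (Arbitrary regressions):** Let $R_m$ be the infimum of the loss over $m$-regression procedures. Then $R_m>1$ for every $m$ and every $\eta\in(0,1)$. There are universal constants $c_1,c_2>0$ such that, if $\eta\le1/2$ and $m\ge\log(1/\eta)$,
$$c_1\Big(\frac{\log(1/\eta)}{m}\Big)^2\le R_m-1\le c_2K\Big(\frac{\log(1/\eta)}{m}\Big)^2 .$$

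*Proof:* See Section C.1. □

The upper bound uses only horizon regressions, placed by subject-specific bisection.

## 5 Double robustness

Now the procedure receives working survival functions $\hat S_k^c$ in place of the true censoring law. They are continuous and satisfy condition 3, which we no longer impose on the true law. The true censoring hazard measure equals the working one times a function $\rho$ of time and history, with $|\rho-1|\le\delta$.

Let $\mathcal R(n,m,\varepsilon,\delta)$ be the minimax root mean squared error of $m$-regression procedures. The worst case is taken over laws, working models and admissible outputs.

**Theorem 3 (Misspecified censoring):** Let $n,m\ge1$, $0<\delta\le1/2$ and $0<\varepsilon\le1/m$. There are constants $c_3,c_4>0$, depending only on $K,\kappa,\eta$, such that
$$c_3\Big\{\frac1{\sqrt n}+\min\Big(\varepsilon,\frac\delta m\Big)\Big\}\le\mathcal R(n,m,\varepsilon,\delta)\le c_4\Big\{\frac1{\sqrt n}+\min\Big(\varepsilon,\frac\delta m\Big)\Big\}.$$
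The lower bound holds for every $\varepsilon>0$. It also holds under the promise that either all regression outputs are exact or the censoring model is exact.

*Proof:* See Section D.1. □

By the last statement, no procedure with fixed $m$ is uniformly consistent under the usual premise of double robustness. The theorem also gives the cost of a product-rate condition. Suppose that $\sqrt n\,\varepsilon_n\to\infty$, $\sqrt n\,\delta_n\to\infty$ and $\varepsilon_n\delta_n\le n^{-1/2}$. Then order $\sqrt n\,\delta_n$ regressions per event are necessary and sufficient for a root-$n$ rate. At $\varepsilon_n=\delta_n=n^{-1/4}$, this is order $n^{1/4}$.

## 6 Discussion

The two purposes of the censoring martingale term have different costs. Near-efficiency needs a number of regressions that does not grow with $n$. Root-$n$ estimation with slowly converging nuisance estimates needs a number that does.

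The lower bounds are uniform statements and do not exclude efficiency at each fixed law. They use a covariate with many values, which stands in for a continuous one such as age. They do not cover an analyst who can assume accurate regressions with time as an additional covariate, or with randomized pseudo-outcomes. Thus they are compatible with efficiency results that assume accurate estimates of all intensities.

Our upper bounds assume known propensities, and those of Section 4 also assume a known censoring law. We have not determined whether the factor $K$ in Theorem 2 can be reduced.

## Bibliography

Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H., & Tsiatis, A. A. (2000). Estimating medical costs with censored data. *Biometrika*, 87, 329–343.

Birman, M. S., & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2, 295–317.

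Blanche, P. F., Holt, A., & Scheike, T. (2023). On logistic regression with right censored data, with or without competing risks, and its use for estimating treatment effects. *Lifetime Data Analysis*, 29, 441–482.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Jia, Z., Rakhlin, A., Sekhari, A., & Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

Jin, J., & Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript, University of Copenhagen.

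Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M., & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology* (pp. 297–331). Birkhäuser.

Rubin, D., & van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *The International Journal of Biostatistics*, 3(1).

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50, 2469–2491.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

## APPENDIX A

### A.1 Proof of Lemma 1

Condition on $H_k$, $I_k=1$ and $\xi_k$, and drop the index $k$. Put $e(x)=b(x)-Z^q$ and $\Gamma(x)=\int_1^xe$. Then
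$$Z^{q,b}-Z^q=\mathbb 1\{X^c\le X\}X^ce(X^c)-\Gamma(X\wedge X^c).\tag{A.1}$$
Both terms on the right have mean $\int_1^Xe(x)x^{-1}dx$, so the difference has mean zero. Since $(\Gamma^2/x)'=2\Gamma e/x-\Gamma^2/x^2$, its second moment is
$$\int_1^X(xe-\Gamma)^2x^{-2}dx+\Gamma(X)^2/X=\int_1^Xe^2dx.\tag{A.2}$$

Let $\mathbb E^g$ denote expectation under the regime without censoring, where terms for gaps that are not reached are zero. Successive conditioning gives $\mathbb E[\omega_kf(H_k,\xi_k)]=\mathbb E^gf(H_k,\xi_k)$. Therefore
$$\mathbb E\,U(q,b)=\mathbb E^g\Big[q_0+\sum_k(Z_k^q-q_k)\Big]=\Psi,\tag{A.3}$$
because the sum telescopes to the outcome indicator.

For $q=Q$, each summand in (3.1) has mean zero given the observed past at the start of its gap. The summands are thus orthogonal to each other and to $Q_0$, and (A.2) gives the variance formula. The last claim follows because $U(q,b)=O(1)$ and $|U(q,b)-U(Q,b)|=O(\max_k\|q_k-Q_k\|_\infty)$. □

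## APPENDIX B

### B.1 Proof of Theorem 1

*Upper bound.* Write $\varepsilon=\varepsilon_n$ and $r=\eta^{-1/m}$. By backward induction, $q_k,\hat\alpha_j,\hat\beta_j$ are within $K\varepsilon$ of $Q_k,\alpha_k(x_j),\beta_k(x_j)$.

For $j\ge1$, the value of $b_k$ on $[x_j,x_{j+1})$ minimizes $\hat\alpha_j(1-z)^2+\hat\beta_jz^2$. It therefore minimizes (3.2) at $x=x_j$ up to $O(\varepsilon)$. Likewise, $\mathbb E_k(Z_k-q_k)^2=\operatorname{Var}_kZ_k+O(\varepsilon)$. For fixed $z$, the expression (3.2) is nonincreasing in $x$. Hence
$$\begin{aligned}v_k(b)&\le r\operatorname{Var}_kZ_k+\sum_{j=1}^{m-1}(x_{j+1}-x_j)D_k(x_j)+O(\varepsilon)\\&=r\Big\{\operatorname{Var}_kZ_k+\sum_{j=1}^{m-1}(x_j-x_{j-1})D_k(x_j)\Big\}+O(\varepsilon)\le rv_k+O(\varepsilon),\end{aligned}$$
where the last step uses the monotonicity of $D_k$. By Lemma 1, the loss is at most $r$. Taking $m=1$ gives the upper bound in part 2.

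*Lower bounds.* Call a law *simple* if everyone is treated, $L(0)$ is uniform on $\{1,\dots,J\}$, and the first event is terminal and occurs by $\tau$. Simple laws belong to the model for every $K$. Regressions at later events concern null sets, and we let them return zero.

Given the censoring law, a simple law is described by the conditional laws $\nu_l$ of $(X,Z)=(X_0,Z_0)$ given $L(0)=l$. Here $Z$ indicates $y$. Write $v(\nu)$ for the quantity $v_0$ in (3.3) under $\nu$. We apply Lemma 2 below, with $J=n^4$.

For part 1, take $S_0^c(t\mid l)=\eta^{t/\tau}$ and fix $1<r<\eta^{-1/m}$. For each $l$, the horizons cut the clock range $(1,1/\eta)$ into at most $m$ open intervals. One of them contains two points of the form $y_l$ and $ry_l$. Fix $\psi,w\in(0,1)$. Let $Z$ be Bernoulli$(\psi)$ under both of the following laws:

- Under $\nu_{l,1}$, $X=ry_l$ if $Z=1$, and $X=y_l$ if $Z=0$.
- Under $\nu_{l,2}$, $X=y_l$ if $Z=1$, and $X=ry_l$ if $Z=0$.

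No horizon separates the two times, so all regressions agree under these laws. Under either law, $D(x)$ equals $\psi(1-\psi)$ for $x<y_l$ and vanishes afterwards. Thus $v(\nu_{l,i})=y_l\psi(1-\psi)$.

Under $\bar\nu_l=w\nu_{l,1}+(1-w)\nu_{l,2}$, we have $\alpha=w\psi$ and $\beta=(1-w)(1-\psi)$ on $[y_l,ry_l)$. Since $Z$ is binary, $D=\alpha\beta/(\alpha+\beta)$. It follows that
$$\frac{v(\bar\nu_l)}{v(\nu_{l,i})}=1+(r-1)\frac{w(1-w)}{w\psi+(1-w)(1-\psi)}.\tag{B.1}$$
By Lemma 2, the loss is at least (B.1). With $w=1-\sqrt\psi$ and $\psi\downarrow0$, this tends to $r$. Letting $r\uparrow\eta^{-1/m}$ proves part 1.

For part 2, take $J$ disjoint time intervals in $(0,\tau)$. Let $S_0^c(\cdot\mid l)$ decrease continuously and strictly from $1$ to $\eta$ on the $l$th interval. At most $m-1$ of these intervals contain a horizon. For all other $l$, use the same construction with any fixed $r\in(1,1/\eta)$. For the exceptional $l$, replace $\nu_{l,2}$ by $\nu_{l,1}$. Their proportion tends to zero, and $\psi(1-\psi)\le v\le1/\eta$ throughout. Lemma 2 again gives (B.1), and the same limits prove part 2.

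For part 3, take $\psi=w=1/2$. Then $X$ has the same law under $\nu_{l,1}$ and $\nu_{l,2}$, so their survival curves agree too. The value of (B.1) is $(1+r)/2$. □

**Lemma 2:** Fix a sequence of procedures and $\psi,w\in(0,1)$. For each $n$, let $\bar P$ be a simple law with $J=n^4$ and conditional laws $\bar\nu_l=w\nu_{l,1}+(1-w)\nu_{l,2}$. Suppose that:

1. $Z$ has mean $\psi$ under every $\nu_{l,i}$.
2. When the procedure receives the exact regressions under $\bar P$, each pseudo-outcome it uses has the same mean under $\nu_{l,1}$ and $\nu_{l,2}$, for every $l$.

Put $\bar V_n=J^{-1}\sum_lv(\bar\nu_l)$ and $V_n=J^{-1}\sum_l\max_iv(\nu_{l,i})$. Then the loss is at least $\liminf_n\bar V_n/V_n$.

*Proof:* Hold the outputs fixed at their exact values under $\bar P$. The estimator is then a function of the sample, and we may assume that it takes values in $[0,1]$. Both $V_n$ and $\bar V_n$ lie in $[\psi(1-\psi),1/\eta]$. Take $n$ so large that $\varepsilon_n\le1$.

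*Step 1: a submodel through $\bar P$.* With $\alpha,\beta,B$ computed under $\bar\nu_l$, put
$$g_l(X,Z)=XZ-\int_1^XB\,dx-\psi,\qquad |g_l|\le1/\eta .$$
For $x\ge1$, Fubini's theorem and $B(\alpha+\beta)=\alpha$ give
$$\mathbb E[XZ\,\mathbb 1\{X>x\}]=x\alpha(x)+\int_x^\infty\alpha,$$
$$\mathbb E\Big[\mathbb 1\{X>x\}\int_1^XB\Big]=P(X>x)\int_1^xB+\int_x^\infty\alpha .$$
Hence $\mathbb E[g_l\mid X>x]=xB(x)-\int_1^xB-\psi$. The same calculation without the indicator gives $\mathbb Eg_l=0$. So the conditional mean of $g_{L(0)}$ given the observed data is $\varphi=U(Q,B)-\psi$. By Lemma 1, $\mathbb E\varphi^2=\bar V_n$.

For $|t|\le t_n=\eta\varepsilon_n/4$, let $\bar P_t$ have conditional laws $(1+tg_l)\bar\nu_l$ and the same censoring law. Its observed-data density relative to $\bar P$ is $1+t\varphi$. Its Fisher information is at most $\bar V_n/(1-\varepsilon_n/4)$. The variable $\varphi+\psi$ remains unbiased under $\bar P_t$ by Lemma 1, so $\Psi(\bar P_t)=\psi+t\bar V_n$.

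The van Trees inequality (Gill & Levit (1995)) bounds the Bayes squared error for $t$ below by the reciprocal of the mean sample information plus the prior information. The prior density $t_n^{-1}\cos^2(\pi t/2t_n)$ has information $\pi^2/t_n^2=o(n)$. Consequently, for some $|t|\le t_n$,
$$n\,\mathbb E_{\bar P_t}(\hat\Psi_n-\Psi(\bar P_t))^2\ge\frac{n\bar V_n^2}{n\bar V_n/(1-\varepsilon_n/4)+\pi^2/t_n^2}=\bar V_n-o(1).\tag{B.2}$$

*Step 2: hiding the components.* Fix this $t$ and let $z_{l,i}=\int(1+tg_l)\,d\nu_{l,i}$. Independently for each $l$, choose $i=1$ with probability $wz_{l,1}$ and $i=2$ with probability $(1-w)z_{l,2}$. Assign to $l$ the law $(1+tg_l)\nu_{l,i}/z_{l,i}$. This defines a random simple law $P^*$ whose average is $\bar P_t$.

Each assigned law has a density relative to $\nu_{l,i}$ that lies within $\varepsilon_n$ of one. The fixed outputs are therefore admissible under $P^*$, by assumption 2. By assumption 1, $\operatorname{Var}Q_0\le\varepsilon_n^2$ under $P^*$. Since $D(x)$ is a minimum of expectations of nonnegative functions,
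$$\sigma^2(P^*)\le\varepsilon_n^2+(1+\varepsilon_n)V_n.\tag{B.3}$$

The $n$ observed values of $L(0)$ are distinct with probability at least $1-n^2/J$. On that event, the law of the sample averaged over $P^*$ coincides with its law under $\bar P_t$. Moreover, $\Psi(P^*)$ has mean $\Psi(\bar P_t)$ and variance at most $1/J$. The average mean squared error under $P^*$ is thus at least the one under $\bar P_t$ minus $n^2/J+2J^{-1/2}=3n^{-2}$.

By (B.2) and (B.3), for any $R\ge0$ the supremum in (4.1) is at least $\bar V_n-RV_n-o(1)$. This is bounded away from zero for large $n$ if $R<\liminf_n\bar V_n/V_n$. □

## APPENDIX C

### C.1 Proof of Theorem 2

*Lower bound.* We use simple laws with $S_0^c(t\mid l)=\eta^{t/\tau}$. Let $s=1/X$ have density one on $(\eta,1)$ and an atom of mass $\eta$ at $\eta$. Thus $P(X>x)=1/x$ for $1\le x<1/\eta$.

Put $h=\lambda/(2m)$, $s_j=e^{-jh}$ and $w_j=s_{j-1}-s_j$. For $\theta\in[-1,1]^{2m}$, define
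$$f_\theta(s)=\theta_j\sin\{2\pi(s-s_j)/w_j\},\qquad s\in[s_j,s_{j-1}],\quad j=1,\dots,2m.\tag{C.1}$$
Let $\nu_\theta$ be the law with $P(Z=1\mid s)=(1+f_\theta(s))/2$. Then $\mathbb EZ=1/2$ under every $\nu_\theta$, and $\nu_0=(\nu_\theta+\nu_{-\theta})/2$.

Answer all regressions as if every conditional law were $\nu_0$. This determines the at most $m$ pseudo-outcomes at baseline. For each $l$, their means under $\nu_\theta$ are affine in $\theta$. Requiring them to equal their means under $\nu_0$ imposes at most $m$ homogeneous linear equations.

The solutions in $[-1,1]^{2m}$ form a nonempty polytope. Let $\theta(l)$ be a vertex. A vertex has $2m$ linearly independent active constraints, so at least $m$ coordinates of $\theta(l)$ equal $\pm1$. The laws $\nu_{\pm\theta(l)}$ satisfy the assumptions of Lemma 2 with $\psi=w=1/2$.

Under $\nu_\theta$, at $x=1/s$ with $s>\eta$, we have $\alpha=s/2+\Delta$ and $\beta=s/2-\Delta$, where
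$$\Delta(s)=\frac12\int_\eta^sf_\theta=\frac{\theta_jw_j}{4\pi}\big[1-\cos\{2\pi(s-s_j)/w_j\}\big],\qquad s\in[s_j,s_{j-1}].$$
Hence $D=s/4-\Delta^2/s$ and $v(\nu_0)=(1+\lambda)/4$. For $\theta=\pm\theta(l)$,
$$v(\nu_0)-v(\nu_\theta)=\int_\eta^1\frac{\Delta^2}{s^3}ds\ge\sum_j\frac{3\theta_j^2w_j^3}{32\pi^2s_{j-1}^3}\ge\frac{3m(1-e^{-h})^3}{32\pi^2}.$$
Lemma 2 now gives
$$R_m\ge1+\frac{3m(1-e^{-h})^3}{8\pi^2(1+\lambda)}>1 .$$
If $m\ge\lambda\ge\log2$, then $1-e^{-h}\ge\lambda/(4m)$ and $\lambda/(1+\lambda)\ge2/5$. This proves the lower bound.

*Upper bound.* If $\lambda\le m<51\lambda$, use Algorithm 1 with $\lceil m/2\rceil$ horizons. Its loss is at most $e^2$, which suffices for a large enough $c_2$.

Otherwise put $N=\lfloor m/(51\lambda)\rfloor\ge m/(102\lambda)$. Cover $[1,1/\eta]$ by the intervals $[2^j,2^{j+1}]$, $0\le j<\lceil\lambda/\log2\rceil$. There are at most $3\lambda$ of them. Working backwards in $k$, obtain $q_k$ as in Algorithm 1, and apply Lemma 3 below to $\alpha_k,\beta_k$ on each interval, separately for every history. Evaluating both functions at one history-specific point takes two regressions. The total at each event is at most $1+48\lambda N\le m$.

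Suppose first that these evaluations are exact. The function $\min(\alpha_k,\beta_k)$ is nonincreasing and at most $2\alpha_k\beta_k/(\alpha_k+\beta_k)$. So (3.3) and Lemma 3 give
$$v_k(b)-v_k\le\frac{252}{N^2}\sum_j2^j\min(\alpha_k,\beta_k)(2^j)\le\frac{1008}{N^2}\int_0^\infty\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}dx.\tag{C.2}$$

The actual evaluations have errors of at most $K\varepsilon_n$. Clip each new value to $[0,1]$ and to the range between the values recorded at its nearest evaluated neighbours, and reuse the recorded value at a repeated point. By monotonicity of $\alpha_k$ and $\beta_k$, clipping preserves the error bound. Clipping $\alpha_k,\beta_k$ themselves in the same way gives nonincreasing functions that take all the recorded values and lie within $K\varepsilon_n$ of $\alpha_k,\beta_k$.

At every stage, the run is therefore an exact run on such functions, and the bound on the number of evaluations is unchanged. The integrand in (3.3) equals
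$$\alpha(1-b)^2+\beta b^2-\frac{\alpha\beta}{\alpha+\beta},$$
which is Lipschitz in $(\alpha,\beta)$. Thus (C.2) holds with an additional $O(\varepsilon_n)$.

It remains to sum over gaps. Let
$$G_k=\mathbb E\Big[\omega_k^2\int_0^\infty\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}dx\Big],\qquad G_K=0 .$$
By (3.2), $G_k=\mathbb E[\omega_k^2v_k]+\mathbb E[\omega_k^2X_kZ_k(1-Z_k)]$. The product $Z_k(1-Z_k)$ vanishes unless $\xi_k$ is a non-terminal event before $\tau$. In that case $Z_k=Q_{k+1}$, and the conditional mean of $\omega_{k+1}^2$ given $H_k,I_k,\xi_k$ is $\omega_k^2X_k/\pi_{k+1}\ge\omega_k^2X_k$. Hence, for $k<K-1$,
$$\mathbb E[\omega_k^2X_kZ_k(1-Z_k)]\le\mathbb E[\omega_{k+1}^2Q_{k+1}(1-Q_{k+1})]\le G_{k+1}.$$
The last step keeps only the integral over $(0,1)$. For $k=K-1$ the left side is zero.

It follows that $G_k\le\sigma^2(P)$ for every $k$. By Lemma 1 and (C.2), the loss is at most $1+1008K/N^2$. □

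**Lemma 3:** Let $\alpha,\beta\ge0$ be nonincreasing on $[y,2y]$, let $B=\alpha/(\alpha+\beta)$, and let $N\ge1$ be an integer. From their values at no more than $8N$ adaptively chosen points, one can construct $b:[y,2y]\to[0,1]$ with
$$\int_y^{2y}(\alpha+\beta)(B-b)^2dx\le\frac{252\,y}{N^2}\min\{\alpha(y),\beta(y)\}.$$

*Proof:* By symmetry, assume $\alpha(y)\le\beta(y)$. If $\alpha(y)=0$, take $b=0$. Otherwise rescale so that $\alpha(y)=1$ and the interval has length one. The function $F=\sqrt\alpha+\arctan\sqrt\beta$ is nonincreasing with values in $[0,3]$.

Consider a subinterval $I$ with endpoint values $\alpha_1\ge\alpha_2$ and $\beta_1\ge\beta_2$. Let $F_I$ be the decrease of $F$ over $I$. If $\beta_1=0$, take $b=1$ on $I$, which makes the integrand zero. Otherwise take $b=\alpha_2/(\alpha_2+\beta_1)$, so that $b\le B$ on $I$.

The integrand vanishes where $\alpha=0$. Elsewhere it is at most $4\alpha(\sqrt B-\sqrt b)^2$. Put $b'=\alpha/(\alpha+\beta_1)$. Since $\alpha\le1$,
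$$\sqrt\alpha(\sqrt B-\sqrt{b'})=\int_\beta^{\beta_1}\frac{\alpha\,dz}{2(\alpha+z)^{3/2}}\le\int_{\beta_2}^{\beta_1}\frac{dz}{2\sqrt z(1+z)}=\arctan\sqrt{\beta_1}-\arctan\sqrt{\beta_2}.$$
Since $b\ge\alpha_2/(\alpha+\beta_1)$, also $\sqrt\alpha(\sqrt{b'}-\sqrt b)\le\sqrt{\alpha_1}-\sqrt{\alpha_2}$. So the integrand is at most $4F_I^2$ on $I$.

Starting from the whole interval, bisect $I$ whenever $|I|F_I^2>9/N^3$. At depth $j$, the decreases $F_I$ sum to at most $3$. Hence at most $\min(2^j,N^{3/2}2^{-j/2})$ intervals of that depth are bisected. Summing over $j$ gives at most $2N+N/(1-2^{-1/2})<6N$ bisections.

We thus use at most $8N$ points and obtain at most $7N$ intervals. Each interval contributes at most $36/N^3$ to the integral. □

## APPENDIX D

### D.1 Proof of Theorem 3

*Lower bound.* For the term $n^{-1/2}$, let everyone be treated, let the censoring model be exact, and let the outcome equal a binary $L(0)$. The exact regressions do not depend on $P(L(0)=1)$. The problem is then to estimate a Bernoulli mean.

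For the other term, use simple laws with $J=2n^2$ and working model $\hat S_0^c(t\mid l)=\eta^{t/\tau}$. Measure time by $s=\hat S_0^c(t\mid l)$. Answer all regressions according to $\nu_0$, and choose $\theta(l)$ as in Section C.1. Write $f=f_{\theta(l)}$ and
$$\gamma=\min\Big\{\varepsilon,\frac{(1-\sqrt\eta)\,\delta}{4\pi m}\Big\}.$$
We will use that $m(1-e^{-h})\ge1-e^{-mh}=1-\sqrt\eta$. Consider two hypotheses.

*Exact regressions.* Draw independent uniform signs $\varsigma_l$. At label $l$, use the event law $\nu_{\varsigma_l\theta(l)}$ and the censoring survival function $s\{1+\varsigma_l\gamma f(s)\}$. The ratio of its hazard to the working hazard is
$$\rho=1+\frac{\varsigma_l\gamma sf'(s)}{1+\varsigma_l\gamma f(s)}.$$
Since $|sf'|\le2\pi/(1-e^{-h})\le2\pi m/(1-\sqrt\eta)$ and $\gamma\le1/2$, we have $|\rho-1|\le\delta$. In particular, this is a valid survival function. All outputs are exact, and $\Psi=1/2$.

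*Exact censoring model.* Use the working censoring law. Keep the law of $s$, and set $P(Z=1\mid s,l)=(1+\gamma f(s)^2)/2$. The outputs have error at most $\gamma\le\varepsilon$. Since $w_j\ge\eta(1-e^{-h})$,
$$\Psi-\frac12=\frac{\gamma}{4J}\sum_l\sum_j\theta_j(l)^2w_j\ge\frac{\gamma\eta(1-\sqrt\eta)}4=:\Delta_0 .$$

Under the first hypothesis, the observed densities of $y$, of $d$ and of censoring at $s\in(\eta,1)$ are
$$\tfrac s2(1+\varsigma_lf)(1+\varsigma_l\gamma f),\qquad\tfrac s2(1-\varsigma_lf)(1+\varsigma_l\gamma f),\qquad s\,\{s(1+\varsigma_l\gamma f)\}' .$$
Their averages over $\varsigma_l$ are $s(1+\gamma f^2)/2$, $s(1-\gamma f^2)/2$ and $s$. These are exactly the densities under the second hypothesis. The atoms at $s=\eta$ agree because $f(\eta)=0$.

After averaging over the signs, the two sample laws therefore coincide on the event that no label is repeated. Their total variation distance is at most $n^2/J=1/2$. For any reported value, the two squared errors sum to at least $\Delta_0^2/2$. Integrating over the common part of the two laws shows that some law has mean squared error at least $\Delta_0^2/8$. This proves the lower bound, including under the stated promise.

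*Upper bound.* The sample mean of $q_0(H_0)$ has root mean squared error at most $n^{-1/2}+K\varepsilon$. It remains to attain $O(n^{-1/2}+\delta/m)$.

Run Algorithm 1 on the working clock with $m'=\lceil m/2\rceil$ horizons. Its summands are bounded, so its variance is $O(1/n)$. On this clock, censoring has hazard $\rho(x)/x$, and its survival function $\bar F_k$ satisfies $|\log\{x\bar F_k(x)\}|\le\delta\lambda$. Hence
$$\mathbb E[\omega_kf(H_k,\xi_k)]=\mathbb E^g[\zeta_kf(H_k,\xi_k)],\qquad\zeta_k=\prod_{j<k}X_j\bar F_j(X_j)=1+O(\delta).$$
Given $H_k$ and $\xi_k$, the mean of (A.1) is now $\int_1^{X_k}(b_k-Z_k^q)\bar F_k(\rho-1)\,dx$.

Let $\alpha_k^q,\beta_k^q$ be defined as $\alpha_k,\beta_k$ with $Z_k^q$ in place of $Z_k$. Subtracting the telescoping identity in (A.3), we find that the bias is
$$\sum_k\mathbb E^g\big[(\zeta_k-1)(\mathbb E_kZ_k^q-q_k)\big]+\sum_k\mathbb E^g\Big[\zeta_k\int_1^{1/\eta}\{b_k\beta_k^q-(1-b_k)\alpha_k^q\}\bar F_k(\rho-1)\,dx\Big].$$
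The first sum is $O(\delta\varepsilon)$.

On $[x_j,x_{j+1})$ we have $b_k\hat\beta_j=(1-b_k)\hat\alpha_j$, where $\hat\alpha_0=q_k$ and $\hat\beta_0=1-q_k$. The expression in braces is therefore bounded in absolute value by $\varepsilon$ plus the decrease of $\alpha_k^q+\beta_k^q$ over that interval. For $j=0$, the decrease is measured from the value one. These decreases sum to at most one, and each interval has length at most $\lambda/(\eta m')$. So the second sum is $O(\delta\varepsilon+\delta/m)$.

Since $\varepsilon\le1/m$, the bias is $O(\delta/m)$. Using the first estimator when $\varepsilon\le\delta/m$ and the second otherwise completes the proof. □
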